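# The Price of Unrestricted Discriminability for Graph Neural Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for graph neural networks (GNNs) on sampled manifolds require filters that are continuous and decay quickly in frequency. We determine the generalization gap on held-out nodes when these requirements are removed. Take $N$ points on a $d$-dimensional manifold, a Gaussian kernel of bandwidth $\epsilon$, and labels on a constant fraction of the nodes. Over networks of bounded gain with otherwise arbitrary filters, depth and width, the gap is $\epsilon^{1/2}$ up to factors $N^{o(1)}$. For ReLU networks of fixed depth it is $\epsilon^{3/4}$, provided $N\epsilon^{d/2+1}\ge1$. A decay $\lambda^{-s}$ of the last filter multiplies both rates by $\epsilon^s$, until they reach $N^{-1/2}$. At the bandwidth used by Wang, Cerviño and Ribeiro, the exponent $1/d$ of their bound is therefore attained on held-out nodes, without spectral continuity, exactly when $s\ge 2/d$. They assume $s=d$. Our lower bounds hold on every smooth closed connected manifold of dimension $d\ge2$. They rest on a theorem about the bulk of the graph spectrum: almost every eigenvector correlates with waves at the scale of the kernel.

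## 1 Introduction

A convolutional GNN alternates graph filters with pointwise nonlinearities. Its discriminability is its ability to treat nearby graph frequencies differently. Wang, Cerviño and Ribeiro (2025) study how this ability affects generalization when the graph is sampled from a $d$-dimensional manifold. They assume frequency responses with

$$|\hat h(\lambda)|=O(\lambda^{-d}),\qquad |\hat h'(\lambda)|\le C_L\lambda^{-d-1}.\tag{1}$$

Their bound consists of a term of order $(\log N/N)^{1/d}$ and further terms, one of which grows linearly with $C_L$. They conclude that discriminability has to be restricted.

Their gap compares a GNN with the manifold neural network (MNN) that has the same filters. Some continuity is unavoidable in that comparison, since a response can equal one at a manifold eigenvalue and vanish on the graph spectrum. In node classification benchmarks, including those in their experiments, training and test nodes belong to one graph, and this obstruction is absent. We ask how much of (1) is needed in that setting.

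Counting parameters gives no answer, because an unrestricted filter has one parameter per node. We show that the answer is set by how much signal the nonlinearities can move into the bulk of the spectrum, where the last filter can use it to fit the training set. Our contributions are as follows.

1. We bound the gap with no continuity or decay assumption, uniformly in depth, width and number of taps. We obtain a better bound for ReLU networks of fixed depth (Theorem 1).
2. We construct networks that attain both bounds up to factors $N^{o(1)}$ (Theorem 2). This is our main result.
3. We prove that all but $o(N)$ eigenvectors of a Gaussian graph Laplacian are visible at the scale of the kernel (Theorem 3).
4. We find the exact decay exponent that can replace $d$ in (1) on held-out nodes (Corollary 2).

## 2 Related works

### 2.1 Generalization bounds of GNNs

**Bounds through a limit model.** Netto et al. (2025) bound the gap on held-out nodes of a manifold graph. Like Wang et al. (2025), they use the convergence of GNNs to MNNs, which needs regular filters. Keriven and Viegas (2026) develop a general inductive theory for models whose risks converge as the graph grows. The networks considered here need not have a limit.

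**Bounds on a fixed graph.** Transductive Rademacher complexity (El-Yaniv and Pechyony, 2009) was applied to GNNs by Esser et al. (2021). Martirosyan et al. (2026) treat spectral GNNs with arbitrary polynomial bases. For nonlinear networks their complexity bound scales with the root mean square of the input, so it does not vanish for a sampled manifold signal.

The first part of Theorem 1 combines known tools. These are the contraction of Dirichlet energy, used for over-smoothing by Cai and Wang (2020), the trace bound for the complexity of an ellipsoid, and eigenvalue estimates as in Green et al. (2021). The resulting condition on the label rate is the one found for Laplacian learning by Calder et al. (2023). We know of no earlier matching lower bound for GNNs in this model.

### 2.2 Spectra and nonlinearities on manifolds

Spectral convergence theorems (Cheng and Wu, 2022; García Trillos et al., 2025) describe the bottom of the graph spectrum. Our lower bounds need almost all eigenvectors. These include eigenvectors with eigenvalues in the range of the degree function, where consistency is known to fail (von Luxburg et al., 2008).

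The exponent $3/2$ in our ReLU results comes from a Euclidean theorem of Bourdaud and Meyer (1991), which we transfer to the sampled graph. Our constructions use standard random ridge features (see Bach, 2017) and the folding idea of Telgarsky (2016).

## 3 Preliminaries

### 3.1 Graph neural networks

**Setup.** Consider a graph with $N$ nodes, weights $W_{vw}\ge0$ and Laplacian $\mathbf L=\operatorname{diag}(W\mathbf 1)-W$. Let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues, with orthonormal eigenvectors $\phi_i$. For a signal $X\in\mathbb R^{N\times F}$ define

$$\|X\|_{(t)}=N^{-1/2}\|(I+\mathbf L)^{t/2}X\|_{\mathrm F}.$$

In particular,

$$\|X\|_{(1)}^2=\frac1N\sum_v|X_v|^2+\frac1{2N}\sum_{v,w}W_{vw}|X_v-X_w|^2.\tag{2}$$

**Filter banks.** A filter bank is any function $H:[0,\infty)\to\mathbb R^{F\times F'}$. It acts by

$$H(\mathbf L)X=\sum_i\phi_i\phi_i^\top XH(\lambda_i).$$

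On a given graph, it coincides with a bank of polynomial filters with at most $N$ taps.

**Networks.** An $L$-layer GNN with input $X_0=X$ computes

$$X_l=\sigma\big(H_l(\mathbf L)X_{l-1}\big)\quad(l<L),\qquad \Phi=H_L(\mathbf L)X_{L-1}\in\mathbb R^N.$$

The hidden widths are arbitrary.

### 3.2 Graphs sampled from manifolds

**Setup.** Let $\mathcal M$ be a smooth compact connected submanifold of Euclidean space, without boundary and of dimension $d\ge2$. The nodes $x_1,\dots,x_N$ are independent samples from a measure $\mu$ with a smooth positive density $\rho$. The input is $X_v=f(x_v)$ for a smooth vector-valued $f$. The labels are $y_v=g(x_v)$ for a measurable $g$ with $|g|\le1$.

We call $f$ *bandlimited* if its components are finite combinations of eigenfunctions of $\mathcal L_\rho=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla\,\cdot\,)$. Bandlimited signals are smooth.

**Graph constructions.** We use the two graphs of Wang et al. (2025). The *Gaussian graph* and the *$\epsilon$-graph* have weights

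$$W_{vw}=\frac{e^{-|x_v-x_w|^2/4\epsilon}}{(4\pi)^{d/2}N\epsilon^{d/2+1}}\qquad\text{and}\qquad W_{vw}=\frac{c_d\,\mathbf 1\{|x_v-x_w|^2\le\epsilon\}}{N\epsilon^{d/2+1}},$$

respectively, where $c_d>0$ is a constant. Throughout, $\epsilon=\epsilon_N$ satisfies

$$N\epsilon^{d/2}\ge C_0\log N,\qquad \epsilon\le N^{-c_0}.\tag{3}$$

Here $C_0=C_0(\mathcal M,\rho)$ is large and $c_0>0$ is arbitrary. "With high probability" means with probability tending to one as $N\to\infty$.

## 4 Generalization analysis with unrestricted filters

Let $\mathcal S$ be a uniformly random set of $m\le N/2$ training nodes, independent of the graph, and let $\mathcal T$ be its complement. Write $R_{\mathcal S}(\Phi)$ and $R_{\mathcal T}(\Phi)$ for the averages of $\ell(\Phi_v,y_v)$ over these sets.

**Assumption 1 (Bounded gain).** For a given $s\ge0$,

$$\sup_\lambda(1+\lambda)^s\|H_L(\lambda)\|_{\mathrm{op}}\cdot\prod_{l<L}\sup_\lambda\|H_l(\lambda)\|_{\mathrm{op}}\le1 .$$

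**Assumption 2 (Nonlinearity and loss).** The functions $\sigma$ and $\ell(\cdot,y)$ are 1-Lipschitz, $\sigma(0)=0$, and $\ell(y,y)=0$.

For $s=0$, Assumption 1 only fixes the scale of the output. Replacing its right side by $B\ge1$ multiplies our upper bounds by $B$. Networks with $F$ features per layer and non-amplifying scalar filters have $B\le F^L$ when $s=0$.

Let $\mathcal H_s(\sigma,L)$ be the set of outputs of networks with at most $L$ layers that satisfy Assumption 1. The generalization gap is

$$GA=\sup_{\Phi\in\mathcal H_s(\sigma,L)}|R_{\mathcal T}(\Phi)-R_{\mathcal S}(\Phi)|.$$

### 4.1 Upper bounds

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with high probability over the graph.*

1. *For either graph, every $\sigma$ and every $L$,*
$$\mathbb E_{\mathcal S}\,GA\le C\sqrt{\frac{1+N\epsilon^{1+2s}}m},$$
*where $C$ depends only on $\mathcal M,\rho,f,s$.*

2. *Consider the Gaussian graph with $N\epsilon^{d/2+1}\ge1$, and let $\sigma$ be the ReLU or the modulus. For fixed $L$ and $\delta>0$,*
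$$\mathbb E_{\mathcal S}\,GA\le N^\delta\sqrt{\frac{1+N\epsilon^{3/2+2s}}m}.$$

*Proof.* See Appendix D.

Thus unrestricted filters generalize whenever the labeled fraction $m/N$ is much larger than $\epsilon$. The first bound also extends to new points of the manifold if predictions are made by local averaging. Partition $\mathcal M$ into the cells of Appendix A, which have diameter of order $\sqrt\epsilon$. Let $\bar\Phi(x)$ be the mean of $\Phi$ over the nodes in the cell of $x$.

**Corollary 1.** *For either graph and $\beta\in(0,1)$, with probability at least $1-\beta-o(1)$,*

$$\sup_{\sigma,L}\ \sup_{\Phi\in\mathcal H_0(\sigma,L)}\Big|\int\ell(\bar\Phi,g)\,d\mu-\frac1N\sum_v\ell(\Phi_v,y_v)\Big|\le\frac{C\sqrt\epsilon}\beta .$$

*Proof.* See Appendix D.

At the smallest bandwidth allowed by (3), this is the rate $(\log N/N)^{1/d}$, obtained with neither condition in (1).

### 4.2 Lower bounds

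For a lower bound the input must carry information, since a constant input gives constant outputs. We take $f=(1,\iota)$, where $\iota:\mathcal M\to\mathbb R^n$ is any smooth embedding, such as the coordinates of the points. Bandlimited choices exist on every manifold, because bandlimited maps are dense in $C^1$ and embeddings form an open set.

**Theorem 2.** *Consider the Gaussian graph, with $\epsilon_N$ outside a countable set that depends only on $\mathcal M$ and $\rho$. Let $f=(1,\iota)$, let $g$ be any labeling with values $\pm1$, let $\ell(u,y)=|u-y|$, and let $m\asymp N$. For every $\delta>0$, with high probability some $\Phi\in\mathcal H_s(\sigma,L)$ satisfies*

$$R_{\mathcal T}(\Phi)-R_{\mathcal S}(\Phi)\ge N^{-\delta}\epsilon^{\alpha/2+s},$$

*where*

1. *$\alpha=1$ if $\sigma=\sin$ and $L\ge2$, or if $\sigma$ is the modulus and $L\ge\log_2N$;*
2. *$\alpha=3/2$ if $\sigma$ is the ReLU or the modulus and $L\ge2$.*

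*Proof.* See Appendix E.

Both exponents of $\epsilon$ in Theorem 1 are therefore optimal. For the modulus, depth changes the exponent. With $s=0$ and $N\epsilon^{d/2+1}\ge1$, the term $\epsilon^{3/4}$ is sharp at every fixed depth $L\ge2$, and it becomes $\epsilon^{1/2}$ at logarithmic depth.

The difficulty in Theorem 2 is a mismatch of dimensions. By (2), features of amplitude $\sqrt\epsilon$ can oscillate at wavelength $\sqrt\epsilon$. Such waves span only about $\epsilon^{-d/2}$ dimensions, while fitting a random training set requires order $N$ dimensions. The last filter can supply these only if most eigenvectors overlap with the waves. An arbitrary orthonormal basis need not have this property. The next theorem shows that the eigenbasis does.

For $\phi\in\mathbb R^N$, put $\hat\phi(\xi)=\sum_v\phi_v\,e^{\mathrm i\langle\xi,\iota(x_v)\rangle}$.

**Theorem 3.** *Consider the Gaussian graph and fix $\delta\in(0,1)$. With high probability, all but $o(N)$ vectors $\phi$ of any orthonormal eigenbasis of $\mathbf L$ satisfy*

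$$\int_{|\theta|\le N^\delta}\big|\hat\phi(\theta/\sqrt\epsilon)\big|^2\,d\theta\ge N^{-\delta}.\tag{4}$$

*Proof.* See Appendix B.

The mean of $|\hat\phi(\xi)|^2$ over any orthonormal basis is one. Hence (4) is optimal up to factors $N^{O(\delta)}$.

### 4.3 How far the filter assumption can be relaxed

Wang et al. (2025) take $\epsilon\asymp N^{-2/(d+4)}$ for the Gaussian graph. At this bandwidth our results give the exponent of the gap exactly.

**Corollary 2.** *In the setting of Theorem 2, let $\epsilon\asymp N^{-2/(d+4)}$ and suppose that both labels have positive probability. In the case $\alpha=3/2$, let $L$ be fixed. Then, in probability,*

$$-\frac{\log GA}{\log N}\ \longrightarrow\ \min\Big\{\frac12,\ \frac{\alpha+2s}{d+4}\Big\}.$$

*For $\sigma=\sin$ and bandlimited $f$, the limit is unchanged if Assumption 1 carries the weight $(1+\lambda)^s$ in every layer.*

*Proof.* See Appendix E.

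| Networks | Exponent at $s=0$ | Exponent $\ge1/d$ if and only if | Exponent $1/2$ if and only if |
|---|---|---|---|
| Worst case over $\sigma$ and $L$ | $\dfrac1{d+4}$ | $s\ge\dfrac2d$ | $s\ge\dfrac{d+2}4$ |
| ReLU, fixed $L\ge2$ | $\dfrac3{2(d+4)}$ | $s\ge\dfrac2d-\dfrac14$ | $s\ge\dfrac{d+1}4$ |

Given bounded gain, the decay $s=d$ in (1) already yields the rate $N^{-1/2}$ on held-out nodes, with a constant independent of $C_L$. ReLU networks of fixed depth reach the exponent $1/d$ with no decay at all when $d\ge8$.

## 5 Conclusion

GNNs of bounded gain generalize to held-out nodes of a sampled manifold however discriminative their filters are. Unrestricted filters do slow the rate, and we have determined by how much. The lower bounds concern the worst network in a class of unbounded width, and they do not describe a particular training algorithm. We have not proved matching lower bounds for the $\epsilon$-graph or for $m\ll N$.

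## References

- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Bourdaud, G. and Meyer, Y. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- Cai, C. and Wang, Y. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- Calder, J., Slepčev, D., and Thorpe, M. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. *Res. Math. Sci.*, 2023.
- Cheng, X. and Wu, N. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*, 2022.
- El-Yaniv, R. and Pechyony, D. Transductive Rademacher complexity and its applications. *JAIR*, 2009.
- Esser, P., Vankadara, L. C., and Ghoshdastidar, D. Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*, 2021.
- García Trillos, N., Li, C., and Venkatraman, R. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
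- Green, A., Balakrishnan, S., and Tibshirani, R. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. *AISTATS*, 2021.
- Gross, D. and Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Keriven, N. and Viegas, Y. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.
- Martirosyan, V. A., Malitesta, D., Talbot, H., Giraldo, J. H., and Malliaros, F. D. Generalization bounds for spectral GNNs via Fourier domain analysis. arXiv:2604.00918, 2026.
- Netto, C. F. D., Wang, Z., and Ruiz, L. Graph semi-supervised learning for point classification on data manifolds. arXiv:2506.12197, 2025.
- Rosenberg, S. *The Laplacian on a Riemannian Manifold*. Cambridge University Press, 1997.
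- Singer, A. From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.*, 2006.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.
- Wang, Z., Cerviño, J., and Ribeiro, A. A manifold perspective on the statistical generalization of graph neural networks. *ICML*, 2025. arXiv:2406.05225.

---

## A Spectrum of the sampled graph

We write

$$h=\sqrt\epsilon,\qquad k=Nh^d,\qquad G(x,y)=e^{-|x-y|^2/4\epsilon},\qquad D(x)=\sum_wG(x,x_w),\qquad D_v=D(x_v).$$

The Gaussian Laplacian is $(4\pi)^{-d/2}(k\epsilon)^{-1}(\mathbf D-\mathbf G)$, where $\mathbf D=\operatorname{diag}(D_v)$ and $\mathbf G_{vw}=G(x_v,x_w)$. Balls $B(x,r)$ are geodesic, and $\Delta\ge0$ is the Laplace–Beltrami operator. Implicit constants do not depend on $N$.

By (3) and a Chernoff bound over a net, with high probability every ball of radius $r\in[h/16,\operatorname{diam}\mathcal M]$ contains $\asymp Nr^d$ nodes. We work on this event. Summing over annuli gives

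$$D(x)\asymp k,\qquad \lambda_N\lesssim\epsilon^{-1},\qquad \|X\|_{(1)}\lesssim1.\tag{5}$$

**Proposition 1.** *For either graph and fixed $t>0$, $\operatorname{Tr}(I+\mathbf L)^{-t}\lesssim1+N\epsilon^t$.*

*Proof.* Let $Q_a$ be the Voronoi cells of a fixed maximal $h/8$-separated set $\{c_a\}\subset\mathcal M$. Each cell contains $\asymp k$ nodes. Write $a\sim b$ if $\operatorname{dist}(c_a,c_b)\le h/2$. For a function $z$ with value $z_a$ on $Q_a$, set

$$|z|^2=h^d\sum_az_a^2,\qquad \mathcal Q(z)=h^{d-2}\sum_{a\sim b}(z_a-z_b)^2.$$

Choose a partition of unity $\chi_a$ supported in $B(c_a,h/4)$, with $|\nabla\chi_a|\lesssim1/h$. The function $U=\sum_az_a\chi_a$ satisfies

$$\int|\nabla U|^2\lesssim\mathcal Q(z),\qquad |z|^2\lesssim\int U^2+\epsilon\,\mathcal Q(z).$$

Let $j\ge2$. If $U$ is orthogonal to the first $j-1$ eigenfunctions of $\Delta$, Weyl's law gives

$$|z|^2\lesssim(j^{-2/d}+\epsilon)\,\mathcal Q(z).\tag{6}$$

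If $a\sim b$, all weights between $Q_a$ and $Q_b$ are $\gtrsim1/(k\epsilon)$. Hence the cell means $\bar u$ of any $u\in\mathbb R^N$ satisfy

$$\mathcal Q(\bar u)+\epsilon^{-1}\|u-\bar u\|_{(0)}^2\lesssim N^{-1}u^\top\mathbf Lu.\tag{7}$$

By (6), (7) and the min–max principle, $\lambda_j^{-1}\lesssim j^{-2/d}+\epsilon$ for $j\ge2$. The sum $\sum_{j\le N}j^{-2t/d}$ is $O(1)$, $O(\log N)$ or $O(N^{1-2t/d})$ according as $t>d/2$, $t=d/2$ or $t<d/2$. By (3), each of these is $O(1+N\epsilon^t)$. ∎

**Proposition 2.** *There is a countable set such that, for $\epsilon_N$ outside it, the Gaussian Laplacian has simple spectrum with high probability.*

*Proof.* Fix $r_0$ so small that $\{y\in\mathcal M:|x-y|=r\}$ is a null set for all $x\in\mathcal M$ and $r<r_0$. Almost surely, the pairwise distances below $r_0$ are distinct. With high probability, the pairs at these distances form a connected graph. On this event, which does not involve $\epsilon$, the Euclidean minimum spanning tree has distinct edge lengths $l_1>\dots>l_{N-1}$.

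Fix such a sample. Deleting the $j$ longest tree edges leaves $j+1$ components at mutual distance at least $l_j$. Deleting the $j-1$ longest leaves $j$ components whose edges have length at most $l_j$. By the min–max principle, the $(j+1)$-st eigenvalue of $\mathbf D-\mathbf G$ is comparable to $e^{-l_j^2/4\epsilon}$, with constants depending only on $N$.

The spectrum is therefore simple for small $\epsilon$. The discriminant of the characteristic polynomial is analytic in $\epsilon\in(0,\infty)$, so its zero set is locally finite.

Only countably many $\epsilon$ can belong to this random zero set with positive probability. Otherwise infinitely many points of some compact interval would each belong to it with probability at least some $c>0$. Then, with probability at least $c$, infinitely many of them would belong to it together, a contradiction. Take the union of these countable sets over $N$. ∎

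## B Proof of Theorem 3

Fix an integer $p\ge2$ with $\delta(2p-n)\ge3$, and let $\gamma=\delta/(12p)$. Define

$$\|\phi\|_*^2=\int_{\mathbb R^n}|\hat\phi(\theta/h)|^2(1+|\theta|^2)^{-p}\,d\theta .$$

We will define *good* nodes so that, with high probability, all but $o(N)$ nodes are good and every unit eigenvector satisfies

$$\sum_{v\text{ good}}\phi_v^2\lesssim N^{6p\gamma}\|\phi\|_*^2+N^{-4}.\tag{8}$$

This proves the theorem. Summed over an orthonormal basis, the mass on bad nodes equals the number of bad nodes. So all but $o(N)$ basis vectors have mass at least $1/2$ on good nodes, and for these $\|\phi\|_*^2\gtrsim N^{-\delta/2}$. Since $|\hat\phi|^2\le N$, the region $|\theta|>N^\delta$ contributes only $O(N^{-2})$. This gives (4).

### B.1 Local test functions

Let $r\le h$, let $\{c_a\}$ be an $r$-separated set, and put $B_a=B(c_a,2r)$. For a function on $B_a$, write $|\psi|_j=\max_{0\le i\le j}r^i\sup_{B_a}|\nabla^i\psi|$. Define

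$$M_a=\sup\Big\{\Big|\sum_v\phi_v\psi(x_v)\Big|:\ \psi\in C_c^\infty(B_a),\ |\psi|_p\le1\Big\}.$$

We claim that

$$\sum_aM_a^2\lesssim(h/r)^{2p}\|\phi\|_*^2.\tag{9}$$

Choose admissible $\psi_a$ with $\sum_v\phi_v\psi_a(x_v)\ge M_a/2$. Extend $\psi_a\circ\iota^{-1}$ constantly along the normals of $\iota(\mathcal M)$, and cut it off at normal distance $r$. The extensions $\Psi_a$ have $j$-th derivatives $O(r^{-j})$ for $j\le p$. Their supports have diameter $O(r)$ and bounded overlap.

Hence $\Psi=\sum_aM_a\Psi_a(h\,\cdot)$ satisfies $\|\Psi\|_{H^p(\mathbb R^n)}\lesssim(h/r)^p(\sum_aM_a^2)^{1/2}$. Fourier inversion and Cauchy–Schwarz give

$$\tfrac12\sum_aM_a^2\le\sum_v\phi_v\Psi(\iota(x_v)/h)\lesssim\|\Psi\|_{H^p}\|\phi\|_*,$$

which proves (9).

Suppose first that $k\le N^{(d+2)\gamma}$. Take $r=N^{-1/d-\gamma}$, and call a node good if no other node lies within distance $2r$. A node is bad with probability $O(N^{-d\gamma})$. Use the good nodes as centers. Then $|\phi_v|\lesssim M_v$ and $h/r=k^{1/d}N^\gamma\le N^{3\gamma}$, so (9) implies (8).

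In the rest of this appendix, $k>N^{(d+2)\gamma}$.

### B.2 Separated degrees prevent cancellation

Set

$$r=hN^{-\gamma},\qquad r'=rN^{-\gamma/d},\qquad \kappa=Nr^d\ge N^{2\gamma}.$$

Let $\{c_a\}$ be a fixed maximal $r$-separated set, with Voronoi cells $Q_a$. Since $N(r')^d\ge N^\gamma$, with high probability the ball counts of Appendix A hold down to radius $r'$.

Let $\omega_a=1+|D-D(c_a)|_p$. Call a node $v$ in $Q_a$ *good* if

$$\sum_{w\ne v,\ x_w\in B_a}\frac{\omega_a}{|D_w-D_v|}\le\kappa N^\gamma.\tag{10}$$

Let $\phi$ be a unit eigenvector of $\mathbf D-\mathbf G$ with eigenvalue $\lambda$. With $\Gamma(x)=\sum_wG(x,x_w)\phi_w$, the eigenvalue equation reads

$$(D_w-\lambda)\phi_w=\Gamma(x_w).\tag{11}$$

**Step 1: bounding $\Gamma$.** Put $\Gamma_a=\sup_{B_a}|\Gamma|$ and $A_a=N^{(p+1)\gamma}M_a+N^{-3}$. We show that

$$\Gamma_a\lesssim\frac{A_a}\kappa\big(|D(c_a)-\lambda|+\omega_a\big).\tag{12}$$

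This is immediate if $\Gamma_a<N^{-4}$. Otherwise fix an integer $q>5d/\gamma$. We have $|\Gamma|_q\lesssim\sum_w|\phi_w|\le\sqrt N$. The interpolation inequality $|\Gamma|_1\lesssim|\Gamma|_0^{1-1/q}|\Gamma|_q^{1/q}$ on a ball then gives

$$|\Gamma|_1\lesssim N^{5/q}\Gamma_a=o(r/r')\,\Gamma_a .$$

Consequently there is a ball $B(y,2r')\subset B_a$ on which $\Gamma$ has one sign and $|\Gamma|\ge\Gamma_a/2$.

Take a cutoff $\chi\ge0$ supported in this ball, equal to one on $B(y,r')$, with $|\chi|_p\lesssim N^{p\gamma}$. Summing (11) against $\chi$ yields

$$\kappa N^{-\gamma}\Gamma_a\lesssim\Big|\sum_w\chi(x_w)(D(x_w)-\lambda)\phi_w\Big|\lesssim N^{p\gamma}\big(|D(c_a)-\lambda|+\omega_a\big)M_a .$$

The last inequality uses $\chi\,(D-\lambda)$ as a test function. This proves (12). Substituting into (11), we obtain

$$|\phi_w|\lesssim\frac{A_a}\kappa\Big(1+\frac{\omega_a}{|D_w-\lambda|}\Big)\qquad(x_w\in B_a,\ D_w\ne\lambda).\tag{13}$$

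**Step 2: degrees away from $\lambda$.** Let $\eta_a=\omega_a/(\kappa N^\gamma)$. By (10), the degrees of the good nodes in $Q_a$ are $\eta_a$-separated. By (13), those with $|D_v-\lambda|\ge\eta_a/2$ carry mass

$$\sum\phi_v^2\lesssim\frac{A_a^2}{\kappa^2}\Big(\kappa+\frac{\omega_a^2}{\eta_a^2}\Big)\lesssim N^{2\gamma}A_a^2 .$$

**Step 3: a degree close to $\lambda$.** At most one good node $v$ in $Q_a$ has $|D_v-\lambda|<\eta_a/2$. If there is one, every other node $w$ in $B_a$ satisfies $|D_w-\lambda|\ge|D_w-D_v|/2$. Then (10) and (13) give

$$\sum_{w\ne v,\ x_w\in B_a}|\phi_w|\lesssim N^\gamma A_a.$$

Testing $\phi$ against a cutoff that equals one on $Q_a$ shows that $|\phi_v|\lesssim M_a+N^\gamma A_a\lesssim N^\gamma A_a$.

There are at most $N$ cells. Summing Steps 2 and 3 over them and using (9), we find

$$\sum_{v\text{ good}}\phi_v^2\lesssim N^{(4p+4)\gamma}\|\phi\|_*^2+N^{2\gamma-5}.$$

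Since $p\ge2$, this proves (8).

### B.3 Most nodes are good

We show that, for almost every $x$, node 1 is good with high probability conditionally on $x_1=x$. Dominated convergence and Markov's inequality then show that there are $o(N)$ bad nodes with high probability. Put

$$\bar D=(N-1)\int G(\cdot,y)\,d\mu(y),\qquad b=\sqrt k+h|\nabla\bar D(x)|.$$

**Step 1: the mean degree.** For almost every $x$ and all large $N$,

$$h^j|\nabla^j\bar D|\le C_x\,b\quad\text{on }B(x,h),\qquad1\le j\le p.\tag{14}$$

To see this, substitute $y=\exp_x(hz)$ in $Q(x,h)=h^{-d}\int G(x,y)\,d\mu(y)$. This shows that $Q$ is smooth up to $h=0$. Let $\sum_ih^ia_i(x)$ be its Taylor series in $h$.

The zeros of finite order of a smooth function lie in countably many hypersurfaces. So, at almost every $x$, each $\nabla a_i$ is either nonzero or vanishes to infinite order. If $i$ is the first index with $\nabla a_i(x)\ne0$, then $|\nabla Q(x,h)|\asymp h^i$, while $|\nabla^jQ|\lesssim h^i$ on $B(x,h)$. If there is no such index, these derivatives are smaller than every power of $h$ on $B(x,h)$, and hence smaller than $1/N$ by (3). In both cases (14) follows.

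**Step 2: the random degree.** With high probability,

$$h^j|\nabla^jD|\le b\log N\ \text{ on }B(x,h)\quad(1\le j\le p),\qquad h|\nabla D(x)|\ge\frac b{\log N}.\tag{15}$$

The upper bounds follow from (14) and Bernstein's inequality over a net, which gives $h^j|\nabla^j(D-\bar D)|\lesssim\sqrt{k\log N}$.

For the lower bound, let $e$ be a unit vector along $\nabla\bar D(x)$, chosen arbitrarily if this gradient vanishes. Then $h\,\partial_eD(x)$ is a sum of $N-1$ independent bounded variables. The sum has mean $b-\sqrt k$. Its variance is $\asymp k$, because each term has second moment $\asymp h^d$ and mean $O(h^d)$.

If $b\le\sqrt{k\log N}$, the interval $[-b/\log N,\,b/\log N]$ has length $o(\sqrt k)$. By the Berry–Esseen theorem, the sum lies in it with probability $o(1)$. If $b>\sqrt{k\log N}$, Chebyshev's inequality gives the same conclusion.

**Step 3: differences of degrees.** Let $x\in Q_a$. Then $B_a\subset B(x,3r)$. Since $bN^{-\gamma}\ge1$, (15) gives $\omega_a\lesssim N^{-\gamma}b\log N$.

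For $w\ne1$, the function $D'=D-G(\cdot,x)-G(\cdot,x_w)$ is independent of $x_w$. By the symmetry of $G$,

$$D_w-D_1=D'(x_w)-D'(x).$$

Let $\mathcal F_w$ be the event that $D'$ satisfies (15) with each bound relaxed by a factor of two. It is independent of $x_w$. It contains the event (15), because the two removed terms change the scaled derivatives by $O(1)$.

Work in normal coordinates at $x$. On $\mathcal F_w$, the gradient of $D'$ varies over $B(x,3r)$ by $O(N^{-\gamma}b\log N/h)$. So one directional derivative is $\gtrsim b/(h\log N)$ throughout this ball. Integrating along that direction gives

$$\mu\{y\in B(x,3r):|D'(y)-D'(x)|\le t\}\lesssim r^{d-1}\,t\,h\log N/b .$$

It follows that the variables

$$Y_w=\mathbf 1_{\mathcal F_w}\,\mathbf 1\{x_w\in B(x,3r)\}\,\frac{N^{-\gamma}b\log N}{|D_w-D_1|}$$

satisfy $\mathbb P(Y_w>t)\lesssim r^d\min\{1,\log^2N/t\}$. With high probability none of them exceeds $N^2$, and $\mathbb E\sum_w\min\{Y_w,N^2\}\lesssim\kappa\log^3N$. Markov's inequality gives (10) for node 1 with high probability. ∎

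## C Smoothness of ReLU features

In this appendix the graph is Gaussian and $N\epsilon^{d/2+1}\ge1$. The symbols $\lessapprox$ and $\approx$ hide constants and fixed powers of $\log N$.

**Proposition 3.** *Fix $0\le t<3/2$. With high probability, $\|X\|_{(t)}\lessapprox1$ and*

$$\big\||u|\big\|_{(t)}\lessapprox\|u\|_{(t)}\qquad\text{for all }u\in\mathbb R^N.$$

*The same bound holds for $\operatorname{ReLU}(u)=(u+|u|)/2$.*

We use the theorem of Bourdaud and Meyer (1991): for real $U\in H^t(\mathbb R^d)$ and $0\le t<3/2$, one has $\||U|\|_{H^t}\le C_t\|U\|_{H^t}$. A nonnegative partition of unity transfers it to $\mathcal M$.

*Proof.* Define a sampling operator and an interpolation operator by

$$(\mathsf PU)_v=\frac{\int G(x_v,y)U(y)\,dy}{\int G(x_v,y)\,dy},\qquad(\mathsf Ju)(x)=\frac{\sum_wG(x,x_w)u_w}{D(x)},$$

where $dy$ is the Riemannian volume. Both are Markov operators. By Jensen's inequality and (5), they are bounded between $L^2(\mathcal M)$ and $\|\cdot\|_{(0)}$. Put $\mathsf A=\mathbf D^{-1}\mathbf G$, $\mathsf T=\mathsf{JP}$ and $\eta=h\log^2N$.

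**Step 1: comparing kernels.** Since $k\ge h^{-2}$, Bernstein's inequality over a net shows that, with high probability, for $\tau\in\{\epsilon/2,\epsilon\}$ and all $z\in\mathcal M$,

$$\frac1N\sum_w\frac{e^{-|z-x_w|^2/4\tau}}{(4\pi\tau)^{d/2}}=\rho(z)+O(\eta),\qquad\int\frac{e^{-|z-y|^2/4\tau}}{(4\pi\tau)^{d/2}}\,dy=1+O(\eta).$$

The left sides are $O(1/h)$-Lipschitz in the ambient variable $z$. So these formulas remain valid within distance $O(\epsilon\log^2N)$ of $\mathcal M$, with $\rho$ evaluated at the nearest point. This covers the midpoint $z$ of any $x,x'\in\mathcal M$ with $|x-x'|\le h\log N$. Pairs at larger distance contribute less than any power of $1/N$.

Now use the identity $G(x,y)G(y,x')=G(x,x')^{1/2}e^{-|y-z|^2/2\epsilon}$. With $q_\epsilon=(8\pi\epsilon)^{-d/2}G^{1/2}$, it gives

$$(\mathsf{PJ})_{vw},\ (\mathsf A^2)_{vw}=(1+O(\eta))\frac{q_\epsilon(x_v,x_w)}{N\rho(x_v)}+O(N^{-10}),$$

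$$\mathsf T(x,y)=(1+O(\eta))\,q_\epsilon(x,y)+O(N^{-10}).\tag{16}$$

The kernel of $e^{-2\epsilon\Delta}$ also satisfies (16). Indeed, for every $j$, the heat kernel at time $\tau$ equals

$$(4\pi\tau)^{-d/2}e^{-\operatorname{dist}^2/4\tau}\big(1+O(\tau+\operatorname{dist}^2)\big)+O(\tau^j)$$

(Rosenberg, 1997, Chapter 3), and $\operatorname{dist}(x,y)^2=|x-y|^2+O(|x-y|^4)$.

**Step 2: comparing norms.** Let $K$ be a reversible Markov kernel and $K'$ a Markov kernel with $|K'-K|\le C\eta K+O(N^{-10})$. Write $(K'-K)u(x)=\int(K'-K)(x,dy)\,(u(y)-u(x))$. In the $L^2$ space of the reversing measure, Cauchy–Schwarz gives

$$\|(K'-K)u\|\le C'\eta\langle u,(I-K)u\rangle^{1/2}+O(N^{-9})\|u\|\le\tfrac12\|(I-K)u\|+C''\eta^2\|u\|.$$

Apply this to $(K,K')=(\mathsf A^2,\mathsf{PJ})$ and to $(e^{-2\epsilon\Delta},\mathsf T)$. The matrix $\mathbf G$ is positive semidefinite, so $\mathsf A$ has spectrum in $[0,1]$. Together with $D\asymp k$, this gives $\|(I-\mathsf A^2)u\|_{(0)}\asymp\epsilon\|\mathbf Lu\|_{(0)}$. Define

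$$[U]_t=\big\|\big(I+\epsilon^{-1}(I-e^{-2\epsilon\Delta})\big)^{t/2}U\big\|_{L^2}.$$

We conclude that

$$\|(I-\mathsf{PJ})u\|_{(0)}+\epsilon\|u\|_{(0)}\approx\epsilon\|u\|_{(2)},\qquad\|(I-\mathsf T)U\|_{L^2}+\epsilon\|U\|_{L^2}\approx\epsilon[U]_2 .$$

We also have $(I-\mathsf T)\mathsf J=\mathsf J(I-\mathsf{PJ})$ and $(I-\mathsf{PJ})\mathsf P=\mathsf P(I-\mathsf T)$. These facts prove the following bounds for $t=0$ and $t=2$, and interpolation extends them to $t\in[0,2]$:

$$\begin{aligned}[\mathsf Ju]_t&\lessapprox\|u\|_{(t)},&\|(I-\mathsf{PJ})u\|_{(0)}&\lessapprox h^t\|u\|_{(t)},\\ \|\mathsf PU\|_{(t)}&\lessapprox[U]_t,&\|(I-\mathsf T)U\|_{L^2}&\lessapprox h^t[U]_t.\end{aligned}\tag{17}$$

Moreover, $\|u\|_{(t)}\lesssim h^{-t}\|u\|_{(0)}$ and $[U]_t\lesssim\min\{\|U\|_{H^t},\,h^{-t}\|U\|_{L^2}\}$. Since $X=\mathsf Pf+O(\epsilon)$ entrywise, $\|X\|_{(t)}\lessapprox1$.

**Step 3: the modulus.** Let $t<3/2$, $\|u\|_{(t)}=1$ and $U=\mathsf Ju$. Let $U_0$ be the projection of $U$ onto the eigenvalues of $\Delta$ that are at most $1/\epsilon$. By the Bourdaud–Meyer theorem,

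$$[\,|U|\,]_t\lesssim\big\||U_0|\big\|_{H^t}+h^{-t}\|U-U_0\|_{L^2}\lesssim[U]_t\lessapprox1.$$

Applying (17) to $U$ and $|U|$ gives $\big\|\mathsf T|U|-|\mathsf TU|\big\|_{L^2}\lessapprox h^t$.

Every Markov kernel satisfies $K|U|-|KU|=2\min\{KU_+,KU_-\}$, which is monotone in the kernel. For $y\in B(x_v,h)$ we have $G(x_v,\cdot)\lesssim G(y,\cdot)^{1/2}$. Hence (16) implies

$$0\le(\mathsf P|U|-|\mathsf PU|)_v\lesssim(\mathsf T|U|-|\mathsf TU|)(y)+N^{-10}.$$

Square this and average over $y\in B(x_v,h)$, then over $v$. The ball counts give $\big\|\mathsf P|U|-|\mathsf PU|\big\|_{(0)}\lessapprox h^t$. Also $\|u-\mathsf PU\|_{(0)}\lessapprox h^t$ by (17). Therefore

$$\big\||u|\big\|_{(t)}\lesssim\big\|\mathsf P|U|\big\|_{(t)}+h^{-t}\big\||u|-\mathsf P|U|\big\|_{(0)}\lessapprox1.\qquad∎$$

## D Proofs of Theorem 1 and Corollary 1

We use Hoeffding's comparison theorem (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010, for vectors). It states that the expectation of a convex function of a sum of $m$ vectors sampled without replacement is at most the corresponding expectation with replacement.

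*Proof of Theorem 1.* We first show that, on any graph,

$$\mathbb E_{\mathcal S}\sup_{\|u\|_{(t)}\le B}|R_{\mathcal T}(u)-R_{\mathcal S}(u)|\le8B\sqrt{\frac{\operatorname{Tr}(I+\mathbf L)^{-t}}m}+\frac2{\sqrt m}.\tag{18}$$

If $R$ is the risk over all nodes, then $|R_{\mathcal T}-R_{\mathcal S}|\le2|R-R_{\mathcal S}|$. By the comparison theorem, we may replace $\mathcal S$ by independent uniform nodes $v_1,\dots,v_m$. The terms $\ell(0,y_v)$ are bounded by one, so they contribute at most $m^{-1/2}$ to $\mathbb E\sup|R-R_{\mathcal S}|$.

For the terms $\ell(u_v,y_v)-\ell(0,y_v)$, we symmetrize with independent signs $\xi_j$ and apply the contraction inequality. Their contribution is at most

$$\frac4m\,\mathbb E\sup_{\|u\|_{(t)}\le B}\Big|\sum_j\xi_ju_{v_j}\Big|=\frac{4B\sqrt N}m\,\mathbb E\Big|(I+\mathbf L)^{-t/2}\sum_j\xi_je_{v_j}\Big|\le4B\sqrt{\frac{\operatorname{Tr}(I+\mathbf L)^{-t}}m}.$$

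This proves (18).

A filter bank multiplies each norm $\|\cdot\|_{(t)}$ by at most $\sup_\lambda\|H(\lambda)\|_{\mathrm{op}}$. By (2), $\sigma$ does not increase $\|\cdot\|_{(1)}$. Assumption 1 and (5) therefore give

$$\|\Phi\|_{(1+2s)}\le\|X\|_{(1)}\lesssim1.\tag{19}$$

Part 1 follows from (18), (19) and Proposition 1.

For part 2, apply Proposition 3 to each feature of each layer. This gives $\|\Phi\|_{(t+2s)}\lessapprox1$ for every fixed $t<3/2$. Apply (18) and Proposition 1 with $t$ close enough to $3/2$, using $\epsilon\ge1/N$. ∎

*Proof of Corollary 1.* By (7) and (19), replacing $\Phi$ by $\bar\Phi$ changes the empirical risk by $O(\sqrt\epsilon)$. Moreover, $\bar\Phi$ lies in the deterministic ellipsoid $\{z:|z|^2+\mathcal Q(z)\le C\}$.

By (6), the squared semiaxes of this ellipsoid sum to $O(1+N\epsilon)$. Since $|z|\asymp\|z\|_{L^2(\mu)}$, the symmetrization argument above applies to the independent points $x_v$. It bounds the expected uniform deviation over the ellipsoid by $C\sqrt{(1+N\epsilon)/N}\lesssim\sqrt\epsilon$. Markov's inequality concludes the proof. ∎

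## E Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* It suffices to prove the bound with $N^{-C\delta}$ in place of $N^{-\delta}$, for $\delta<1/4$ and $C$ independent of $\delta$. Condition on a graph that satisfies (5) and the conclusions of Proposition 2 and Theorem 3.

Put $\Omega=N^\delta/h$ and $R=1+\max|\iota|$. Let $V(\phi)$ be the average of $|\hat\phi(\xi)|^2$ over $|\xi|\le\Omega$. By Theorem 3, there is a set $\mathcal I$ of $N-o(N)$ indices with

$$V(\phi_i)\gtrsim N^{-(n+1)\delta}\qquad(i\in\mathcal I).$$

**Step 1: random features.** In each case we construct a bounded random feature $z\in\mathbb R^N$ such that

$$\mathbb E\langle z,\phi\rangle^2\gtrsim\Omega^{-2\alpha}V(\phi)\qquad\text{for all }\phi.\tag{20}$$

We also check that hidden layers with constant frequency responses compute any $F$ copies of $z$ with gain $O(\sqrt F)$.

*Periodic features ($\alpha=1$).* Let $\zeta$ have period $2\pi/\Omega$ and a first Fourier coefficient $\zeta_1$ with $|\zeta_1|\asymp1/\Omega$. Set $z_v=\zeta(\langle\vartheta,\iota(x_v)\rangle+b)$, with $\vartheta$ uniform in the unit ball and $b$ uniform in $[0,2\pi/\Omega]$. The function $b\mapsto\langle z,\phi\rangle$ has first Fourier coefficient $\zeta_1\hat\phi(\Omega\vartheta)$. Bessel's inequality gives (20).

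For the sine, take $\zeta(t)=\Omega^{-1}\sin(\Omega t)$. One layer of gain $O(\Omega\sqrt F)$ computes $F$ copies of $\Omega z$, and the factor $\Omega^{-1}$ is placed in the last layer.

For the modulus, put $w=\pi/\Omega$ and let $J$ be the least integer with $2^Jw\ge R$. Apply $t\mapsto|t|$, followed by $t\mapsto|t-2^jw|$ for $j=J-1,\dots,0$. On $[-R,R]$, the result is the triangle wave $\zeta(t)=w-\operatorname{dist}(t,2w\mathbb Z)$.

To implement the shifts, carry one additional constant feature equal to $\sqrt F$. The first layer has gain $O(\sqrt F)$. The layer with shift $2^jw$ is the identity plus a rank-one matrix of norm $2^jw$. These layers have total gain at most $\prod_j(1+2^jw)\le e^{2R}$. The depth is $J+2\le\log_2N$ for large $N$, since $\Omega\le N^{3/4}$.

*Ridge features ($\alpha=3/2$).* Set $z_v=\sigma(\langle\vartheta,\iota(x_v)\rangle-b)$, with $\vartheta$ uniform on the unit sphere and $b$ uniform in $[-2R,2R]$. One layer of gain $O(\sqrt F)$ computes $F$ copies.

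Let $\chi$ be a smooth cutoff supported in $[-2R,2R]$ and equal to one on $[-R,R]$. Since $\sigma''$ is a nonzero multiple of the Dirac mass,

$$\hat\phi(\tau\vartheta)=c_\sigma\int\langle z,\phi\rangle\,(\chi''+2\mathrm i\tau\chi'-\tau^2\chi)(b)\,e^{\mathrm i\tau b}\,db .$$

Plancherel's theorem gives

$$\mathbb E\langle z,\phi\rangle^2\gtrsim\mathbb E_\vartheta\int_{\mathbb R}\frac{|\hat\phi(\tau\vartheta)|^2}{(1+\tau^2)^2}\,d\tau\gtrsim\Omega^{-3}\,\mathbb E_\vartheta\int_0^\Omega|\hat\phi(\tau\vartheta)|^2\,\frac{\tau^{n-1}}{\Omega^n}\,d\tau,$$

which is (20).

**Step 2: the last filter.** By the law of large numbers, for large $F$ there are $F$ copies of $z$ whose matrix $Z\in\mathbb R^{N\times F}$ satisfies

$$|Z^\top\phi_i|^2\gtrsim F\,\Omega^{-2\alpha}N^{-(n+1)\delta}\qquad(i\in\mathcal I).\tag{21}$$

The spectrum is simple. Given numbers $c_i$, we may therefore set

$$H_L(\lambda_i)=c_i\frac{Z^\top\phi_i}{|Z^\top\phi_i|^2}\qquad(i\in\mathcal I),$$

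and $H_L=0$ elsewhere. The output is $\sum_{i\in\mathcal I}c_i\phi_i$. By (5) and (21), the left side of Assumption 1 is

$$O\big(\epsilon^{-s}\,\Omega^\alpha N^{(n+1)\delta/2}\max_i|c_i|\big).$$

For large $N$, it follows that

$$\sum_{i\in\mathcal I}c_i\phi_i\in\mathcal H_s(\sigma,L)\quad\text{whenever}\quad\max_i|c_i|\le c_*:=N^{-(n+3)\delta}\epsilon^{\alpha/2+s}.\tag{22}$$

**Step 3: fitting the training set.** Let $u_v=y_v(\mathbf 1\{v\in\mathcal S\}-m/N)$. For $0\le t\le1$, direct substitution gives

$$R_{\mathcal T}(tu)-R_{\mathcal S}(tu)=t.$$

Each coefficient $\langle u,\phi_i\rangle$ is a centered sum of $m$ numbers sampled without replacement from a population whose squares sum to one. By Hoeffding's comparison theorem, its second and fourth moments are $O(1)$.

Let $u'$ retain the coefficients of $u$ with $i\in\mathcal I$ and $|\langle u,\phi_i\rangle|\le\log N$. Then

$$\mathbb E_{\mathcal S}\|u-u'\|_{(0)}^2\lesssim\frac{N-|\mathcal I|}N+\frac1{\log^2N}\longrightarrow0 .$$

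Take $t=c_*/\log N$. By (22), $\Phi=tu'$ belongs to $\mathcal H_s(\sigma,L)$. Since the loss is 1-Lipschitz and $m\asymp N$, with high probability

$$R_{\mathcal T}(\Phi)-R_{\mathcal S}(\Phi)\ge t\Big(1-2\sqrt{N/m}\,\|u-u'\|_{(0)}\Big)\ge\frac t2.\qquad∎$$

*Proof of Corollary 2.* The upper bound on $GA$ follows from Theorem 1 and Markov's inequality. Theorem 2 gives $GA\ge N^{-(\alpha+2s)/(d+4)-\delta}$ with high probability.

The constant outputs $\pm1$ belong to the class, through a filter supported at $\lambda=0$. Their gaps equal, up to sign, the difference of the label means on $\mathcal S$ and $\mathcal T$. The central limit theorem for the hypergeometric distribution gives $GA\ge N^{-1/2-\delta}$ with high probability. This proves the limit.

Requiring decay in every layer shrinks the class, so only the sine construction needs to be revisited. Let $\mathcal L_\rho\psi=\nu\psi$. Conditionally on $x_v$, the variable $(\mathbf L\psi)_v$ has mean $2\nu\psi(x_v)+O(\epsilon)$ and variance $O(1/(N\epsilon^{d/2+1}))$ (Singer, 2006, in our normalization). At the present bandwidth this variance is $O(\epsilon)$. Hence $\|(\mathbf L-2\nu)\psi\|_{(0)}\le h\log N$ with high probability.

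Put $\Lambda=N^{(n+3)\delta}$ and $X'=\mathbf 1_{[0,\Lambda]}(\mathbf L)X$. Since $f$ is bandlimited, $\|X-X'\|_{(0)}\lesssim h\log N/\Lambda$.

Multiply the response of the first layer by $\mathbf 1_{[0,\Lambda]}$. Its weight $(1+\lambda)^s$ then costs a factor $O(\Lambda^s)$ in the gain. The new feature matrix $Z'$ satisfies

$$\sum_i|(Z-Z')^\top\phi_i|^2=\|Z-Z'\|_{\mathrm F}^2\lesssim\frac{FNh^2\log^2N}{\Lambda^2}.$$

The right side of (21) equals $Fh^2/\Lambda$. So (21) holds for $Z'$, with a smaller constant, outside $O(N\log^2N/\Lambda)=o(N)$ further indices. Steps 2 and 3 apply with $c_*$ reduced by a factor $N^{O(\delta)}$. ∎
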